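# On the almost everywhere convergence of recursive kernel estimates of densities in L log log L

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f_n$ be the Wolverton–Wagner estimate of a density $f$ on $\mathbb R^d$, computed from independent observations with a kernel density $K$ and bandwidths $h_n=cn^{-\alpha}$, $0<\alpha<1/d$. We prove that $f_n(x)\to f(x)$ with probability one for almost all $x$ whenever $\int f\log\log(e+f)<\infty$ and $\int K(y)\log(1+|y|+K(y))\,dy<\infty$. The kernel need not be bounded, smooth, or dominated by a monotone integrable function.

For $d=1$ and almost every fixed perturbation $h_n=c(n-\theta_n)^{-\alpha}$, $0<\theta_n<1$, the same condition on $f$ suffices for all bounded kernels, whatever their tails. In this second result the iterated logarithm is best possible, and no other bandwidths of order $n^{-\alpha}$ do better.

## 1. Introduction.

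Let $X_1,X_2,\dots$ be independent random vectors with a common density $f$ on $\mathbb R^d$. Let $K$ be a finite-valued Borel probability density, and write $K_h(u)=h^{-d}K(u/h)$. We study the recursive estimate of Wolverton and Wagner [20] and Yamato [21],

$$f_n(x)=\frac1n\sum_{m=1}^n K_{h_m}(x-X_m). \tag{1}$$

Its nonrecursive counterpart is the Parzen–Rosenblatt estimate $g_n(x)=n^{-1}\sum_{m\le n}K_{h_n}(x-X_m)$.

Suppose that $K$ is bounded, $h_n\to0$ and $nh_n^d/\log\log n\to\infty$. By Theorem 2 of Devroye [5], $f_n(x)\to f(x)$ with probability one (w.p.1) for almost all $x$ in three cases:

(i) $f$ is almost everywhere continuous and $|y|^dK(y)\to0$ as $|y|\to\infty$;

(ii) $f$ is bounded;

(iii) $K$ has compact support.

Case (iii) extends to kernels with an integrable, radially nonincreasing majorant (see Devroye and Györfi [6] and Stein [18, Ch. III]). Cerdà and Sueiro [2] show that such a majorant is necessary if $K_h*f$ is to converge at all Lebesgue points of all $f$. For almost everywhere convergence of convolutions it can be replaced by a smoothness condition of Hörmander type (Zo [22]; see also Shapiro [16]). Later work on (1), such as [10], gives exact rates for smooth $f$.

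We treat irregular kernels and irregular, unbounded densities together. Of $f$ we ask only that

$$\int f\log\log(e+f)<\infty . \tag{2}$$

This holds if $f\in L^p$ for some $p>1$, or if $\int f(\log^+f)^\varepsilon<\infty$ for some $\varepsilon>0$. Theorem 1 proves strong consistency for the usual power bandwidths, in every dimension, when

$$\int K(y)\log\bigl(1+|y|+K(y)\bigr)\,dy<\infty . \tag{3}$$

The corresponding statement for $g_n$ is false (Remark 1). On the line, and for suitable fixed bandwidths, Theorem 2 replaces the boundedness of $f$ in (ii) by (2), with no further condition on $K$. Theorem 3 shows that (2) is then the exact integrability condition. Our bandwidths are more special than those of [5], and we obtain convergence at almost every point, not at every Lebesgue point.

The proof of Theorem 1 estimates the bad part of a Calderón–Zygmund decomposition in $L^2$. This method is due to Fefferman [7] and was applied to rough homogeneous kernels by Christ and Rubio de Francia [3] and Seeger [14]. The class $L\log\log L$ occurs for lacunary surface averages in Seeger, Tao and Wright [15]. Here the cancellation comes from the Dirichlet polynomials $\sum h_n^{it}$. We count their large values by the classical device of taking powers [11], and show that the frequencies at which they are large are too sparse to matter. Theorem 3 is related to the divergence theorems of Bourgain [1] and Karagulyan [9] for discrete measures, and uses random translates as in Stein [17]. The lemmas are proved in the Appendix.

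## 2. Main Results.

Throughout, $c>0$, $0<\alpha<1/d$, and $\lambda$ is Lebesgue measure. The letter $C$ denotes constants that do not depend on any running index. For $k\ge0$ put

$$N=2^k,\qquad D_k=\{N+1,\dots,2N\},\qquad \eta_k=cN^{-\alpha},\qquad a_n=h_n/\eta_k\quad(n\in D_k).$$

In Theorems 1 and 2 we have $a_n\in[1/2,1]$. For a signed measure $\mu$ on $[1/2,1]$ and a function $G$, let

$$G_\mu=\int G_a\,\mu(da),\qquad P_\mu(t)=\int a^{-d/2+it}\,\mu(da).$$

Finally, for $j\ge1$ let $K^{(j)}=K\,1\{2^{j-1}\le 1+|y|+K<2^j\}$ and $\kappa_j=\int K^{(j)}$. Each $K^{(j)}$ is bounded and has compact support. Hence, at every Lebesgue point of $f$,

$$K^{(j)}_h*f(x)\to\kappa_jf(x)\quad\text{as }h\to0. \tag{4}$$

**THEOREM 1.** *Let $h_n=cn^{-\alpha}$. If $f$ satisfies (2) and $K$ satisfies (3), then for almost all $x$, $Ef_n(x)\to f(x)$ and $f_n(x)\to f(x)$ w.p.1.*

*Proof of Theorem 1.* By Lemma 1(a) it suffices to treat $Ef_n$. Put $L_{j,k}=N^{-1}\sum_{n\in D_k}K^{(j)}_{h_n}$. Then

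$$\frac1n\sum_{m\le n}K^{(j)}_{h_m}*f\le K^{(j)}_{h_1}*f+2\sup_kL_{j,k}*f .$$

In view of (4) and dominated convergence in $j$, we need only prove that

$$\sum_j\sup_k L_{j,k}*f<\infty\quad\text{almost everywhere}. \tag{5}$$

Let $f^{(2)}=f1\{f\le4\}$, and $f^{(l)}=f1\{2^{l-1}<f\le2^l\}$ for $l\ge3$. Set $k_0=100(d+2)$ and $\sigma_{j,l}=k_0(j+\log_2l)$. Conditions (2) and (3) give

$$\sum_{j,l}\sigma_{j,l}\,\kappa_j\,\|f^{(l)}\|_1<\infty . \tag{6}$$

Fix $\Lambda\ge1$, and let $Q$ run over the maximal dyadic cubes on which the mean of $f$ exceeds $\Lambda$. These means are at most $2^d\Lambda$, and $\sum\lambda(Q)\le1/\Lambda$. Define

$$b_{Q,l}=\Bigl(f^{(l)}-\lambda(Q)^{-1}\int_Qf^{(l)}\Bigr)1_Q .$$

Then $f=g+\sum_{Q,l}b_{Q,l}$ with $0\le g\le2^d\Lambda$ almost everywhere. Each $b_{Q,l}$ has integral zero, and

$$|b_{Q,l}|\le2^l,\qquad \|b_{Q,l}\|_1\le2\int_Qf^{(l)}\le2^{d+1}\Lambda\,\lambda(Q).$$

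The function $g$ contributes at most $2^d\Lambda$ to (5).

Let $R_{j,k}$ be the power of 2 in $[2^j\eta_k,2^{j+1}\eta_k)$. Then $L_{j,k}$ vanishes outside the ball of radius $R_{j,k}$ about 0. Define the integer $s(Q,j,k)$ by writing the side of $Q$ as $2^{-s(Q,j,k)}R_{j,k}$. For fixed $Q$ and $j$, each value of $s(Q,j,k)$ is taken for at most $1+1/\alpha$ values of $k$. We divide the terms $L_{j,k}*b_{Q,l}$ into three groups.

*First group: $s(Q,j,k)\le0$.* These terms vanish outside the union $U$ of the cubes $3Q$, and $\lambda(U)\le3^d/\Lambda$.

*Second group: $s(Q,j,k)\ge1$ and $\min(s(Q,j,k),k)\le\sigma_{j,l}$.* For given $Q,j,l$ there are at most $C\sigma_{j,l}$ such $k$. By (6), the $L^1$ norms of all these terms have a finite sum.

*Third group: $\min(s(Q,j,k),k)>\sigma_{j,l}$.* Call $n\in D_k$ *$l$-good* if its largest divisor composed of primes $p\le l^{100}$ is at most $N^{1/100}$. Let $\mu_{k,l}$ give mass $1/N$ to $a_n$ for each $l$-good $n\in D_k$, and put

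$$L_{j,k,l}=(K^{(j)}_{\eta_k})_{\mu_{k,l}} .$$

By Lemma 3(a), $\sum_k\|L_{j,k}-L_{j,k,l}\|_1\le C\kappa_j\log l$. By (6) again, replacing $L_{j,k}$ by $L_{j,k,l}$ produces errors whose $L^1$ norms have a finite sum.

Now fix $j,l$ and an integer $s>\sigma_{j,l}$. For $k\ge s$, let $B_k$ be the sum of the $b_{Q,l}$ with $\min(s(Q,j,k),k)=s$. A cube occurs in at most $2+1/\alpha$ of the $B_k$, so $\sum_k\|B_k\|_1\le C$. Also $R_{j,k}^d\|K^{(j)}_{\eta_k}\|_2^2\le C2^{(d+1)j}$. Lemma 4 therefore gives

$$\Bigl\|\sup_k|L_{j,k,l}*B_k|\Bigr\|_2^2\le\sum_k\|L_{j,k,l}*B_k\|_2^2\le C\Lambda\,2^{(d+1)j-s/50}.$$

Take square roots and sum over $s>\sigma_{j,l}$, $j$ and $l$. The result is at most

$$C\Lambda^{1/2}\sum_{j,l}2^{(d+1)j/2-(d+2)j}\,l^{-(d+2)}<\infty .$$

Thus, outside $U$, the series (5) is bounded by a constant plus an $L^1$ function plus an $L^2$ function. Since $\Lambda$ is arbitrary, (5) follows. ∎

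*Remark 1. (The nonrecursive estimate.)* Theorem 1 fails for $g_n$, even when $K$ is bounded and $f\in L^p$ for all finite $p$.

Let $d=1$ and $R_\nu=2^\nu$, $\nu\ge1$. Take $K$ proportional to $\sum\nu^{-3}1_{[R_\nu,R_\nu+1]}$, so that (3) holds. Since $h_{n+1}/h_n\to1$, we can choose $\tau_\nu\le1/(2R_\nu)$ so small that each $t\in[\tau_\nu,2\tau_\nu]$ is within $\tau_\nu/R_\nu$ of some $h_n$. Let $S_\nu$ consist of the points of $[-3,3]$ within $4\tau_\nu$ of $\tau_\nu R_\nu\mathbb Z$. Then $\lambda(S_\nu)\le C2^{-\nu}$, and we take $f$ proportional to $\sum\nu^41_{S_\nu}$.

For $x\in[0,1]$, pick $t\in[\tau_\nu,2\tau_\nu]$ with $x-tR_\nu\in\tau_\nu R_\nu\mathbb Z$. For the corresponding $n$ we have $x-h_n[R_\nu,R_\nu+1]\subset S_\nu$, so $Eg_n(x)\ge\nu/C$. By Lemma 1(b), $g_n(x)$ is not even bounded in probability.

We next remove the logarithmic moment of $|y|$ from (3).

**Condition B.** *$\int K\log^+K<\infty$, and $K(y)\le\Psi(|y|)$ for some measurable $\Psi$, not necessarily monotone, with $\int\Psi(|y|)\,dy<\infty$.*

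Every bounded radial kernel satisfies Condition B. For $d=1$ *every* bounded kernel does, with $\Psi(r)=K(r)+K(-r)$.

**THEOREM 2.** *There is a set $\Theta\subset(0,1)^{\mathbb N}$ of product Lebesgue measure one, depending only on $\alpha$ and $d$, with the following property. Fix $(\theta_n)\in\Theta$ and let $h_n=c(n-\theta_n)^{-\alpha}$. Then for every $K$ satisfying Condition B and every $f$ satisfying (2), $f_n(x)\to f(x)$ w.p.1 for almost all $x$.*

One nonrandom sequence thus serves all these kernels and densities.

*Proof of Theorem 2.* Put $\gamma=(1-\alpha d)/5$ and $l_k=\lfloor N^{\gamma/2}\rfloor$. Let $\mu_k$ give mass $1/N$ to each $a_n$, $n\in D_k$. Let $\bar\mu$ be the image of Lebesgue measure on $[1,2]$ under $u\mapsto u^{-\alpha}$, and set $\nu_k=\mu_k-\bar\mu$. We take for $\Theta$ the set of sequences for which the conclusion of Lemma 5 holds.

Let $0\le G\le K$. We claim that

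$$(G_{\eta_k})_{\nu_k}*f\to0\quad\text{almost everywhere}. \tag{7}$$

It suffices to prove this on a ball $S$ of diameter 1. We first discard three parts of (7), each with $L^1(S)$ norms summable in $k$.

The part of $G$ where $G>N^\gamma$ can be discarded because $\int K\log^+K<\infty$. The part of $f$ where $f>2^{l_k}$ can be discarded because of (2). The part of $G$ where $\eta_k|y|>1$ contributes in total at most

$$\iint f(z)K(y)\sum_{k:\ \eta_k|y|>1}(\mu_k+\bar\mu)\{a:z+a\eta_ky\in S\}\,dy\,dz .$$

With $r=\max(1,\operatorname{dist}(z,S))$, a nonzero summand requires $r\le\eta_k|y|\le4r$. The inner sum is therefore bounded, and this part can be discarded too.

What remains equals $H_{\nu_k}*B$ on $S$. Here $H$ is supported in the unit ball, with $\|H\|_1\le1$ and $\|H\|_2^2\le CN^{\gamma+\alpha d}=CN^{1-4\gamma}$. The function $B$ is $f1\{f\le2^{l_k}\}$ restricted to the ball of diameter 3 concentric with $S$. Thus $\|B\|_1\le1$ and $\|B\|_2^2\le2^{l_k}$.

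We have $|\nabla\hat H|\le1$, and $|a_n-(u/N)^{-\alpha}|\le1/N$ for $u\in[n-1,n]$. Hence the Fourier transform of $H_{\nu_k}$ is at most $1/N$ in modulus on $|\xi|\le1$. On $|\xi|\ge1$ we apply Lemma 2(a), with the values of $\varepsilon$ and $\beta$ supplied by Lemma 5. For large $k$ this gives

$$\|H_{\nu_k}*B\|_2^2\le CN^{-2}+CN^{1-4\gamma}\bigl(N^{2\gamma-1}+N^{-\gamma l_k}2^{l_k}\bigr)\le CN^{-2\gamma}.$$

These bounds are summable in $k$, which proves (7).

By Condition B,

$$G_{\bar\mu}(y)=\int_1^2u^{\alpha d}G(u^\alpha y)\,du\le C\int_{|y|}^\infty\Psi(r)\,\frac{dr}r .$$

The right side is radially nonincreasing and, by Fubini's theorem, integrable. So $(G_{\bar\mu})_{\eta_k}*f\to f\int G$ almost everywhere [18, Ch. III, Theorem 2]. By (7), $N^{-1}\sum_{n\in D_k}G_{h_n}*f$ has the same limit. Consequently, almost everywhere,

$$\limsup_n\frac1n\sum_{m\le n}G_{h_m}*f\le2f\int G .$$

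Take $G=\sum_{j>J}K^{(j)}$, use (4) for $j\le J$, and let $J\to\infty$. We obtain $Ef_n\to f$ almost everywhere, and Lemma 1(a) completes the proof. ∎

**THEOREM 3.** *Let $d=1$, and let $\{h_n\}$ be any sequence with $0<c_1\le n^\alpha h_n\le c_2$. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\liminf_{t\to\infty}\Phi(t)/\log\log t=0$. Then there are a bounded kernel $K$ and a density $f$ with $\int f\Phi(f)<\infty$ such that, for almost all $x$, $f_n(x)$ is unbounded in probability and $\limsup f_n(x)=\infty$ w.p.1.*

*Proof of Theorem 3.* Fix an integer $b$ with $b^\alpha\ge e$. Write $\langle u\rangle$ for the distance from $u$ to $\mathbb Z$. Let $m$ be a large integer, and put $H=b^{\alpha m}$.

Apply Dirichlet's approximation theorem to the numbers $m\log h_n$, $n\le2b^{2m}$. It gives an integer $q$ with $m\le q\le m\lceil H\rceil^{2b^{2m}}$ and

$$\langle q\log h_n\rangle\le1/H\qquad(b^m<n\le2b^{2m}). \tag{8}$$

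For a suitable constant $C_1$ we have $qH\le t_m:=\exp(e^{C_1m})$. Put $w=1/(qH)$, let $\psi$ be the uniform density on $[-w,w]$, and let

$$F=\{y\in[H/c_2,\,8H/c_1]:\ \langle q\log y\rangle\le2/H\}.$$

The substitution $v=\log y$ shows that $\lambda(F)\le C$.

For $m<k\le2m$ put $s_k=Hb^{-\alpha k}\in[1/H,1]$. The intervals $[s_k,es_k)$ are disjoint, and each contains exactly $q$ of the points $u_p=e^{p/q}$, $p\in\mathbb Z$. These $mq$ points are at least $w$ apart. The union $A$ of the corresponding intervals $[u_p,u_p+w)$ therefore has measure $m/H$, and it lies in $[0,4]$.

Suppose that $u_p\in[s_k,es_k)$ and $b^k<n\le2b^k$. For $u\in[u_p,u_p+s_kw]$ we have $0\le q\log u-p\le1/H$ and $H/c_2\le u/h_n\le8H/c_1$. By (8), $u/h_n\in F$. Hence, for $x\in[u_p,u_p+w)$,

$$(1_F)_{h_n}*\psi(x)\ge\frac{s_kw}{2wh_n}\ge\frac H{2c_2}.$$

Write $\mathcal M_F\psi=\sup_n n^{-1}\sum_{r\le n}(1_F)_{h_r}*\psi$. We have shown that $\mathcal M_F\psi\ge H/(4c_2)$ on $A$.

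Let $I_1,I_2,\dots$ list the intervals $[r,r+1]$, $r\in\mathbb Z$, each infinitely often. At stage $\nu$ we carry out the above construction with $m=m_\nu$, to be chosen below, and call the resulting set $F_\nu$. Put $J=\lceil5\nu H/m\rceil\le6\nu H/m$.

Take $J$ independent uniform points $z_r$ in $I_\nu+[-4,0]$. A given point of $I_\nu$ is missed by all the sets $z_r+A$ with probability at most $e^{-\nu}$. We can therefore fix the $z_r$ so that the uncovered part of $I_\nu$ has measure at most $e^{-\nu}$. Let $\varphi_\nu=J^{-1}\sum_r\psi(\cdot-z_r)$. Then

$$\varphi_\nu\le t_{m_\nu},\qquad\lambda\{\varphi_\nu>0\}\le\frac{12\nu}{m_\nu^2},\qquad \mathcal M_{F_\nu}\varphi_\nu\ge\frac{m_\nu}{24c_2\nu}\ \text{ on the covered part of }I_\nu .$$

Starting from $m_0=0$, choose the $m_\nu$ so that

$$m_\nu\ge12\cdot8^\nu t_{m_{\nu-1}},\qquad\Phi(t_{m_\nu})\le8^{-\nu}m_\nu .$$

This is possible because the hypothesis on $\Phi$ implies $\liminf\Phi(t_m)/m=0$. Put $\pi_\nu=4^\nu/m_\nu$ for $\nu\ge1$, $\pi_0=1-\sum_{\nu\ge1}\pi_\nu$, and $\varphi_0=1_{[0,1]}$. Let $f=\sum_{\nu\ge0}\pi_\nu\varphi_\nu$, and let $K$ be the density proportional to $\sum_{\nu\ge1}2^{-\nu}1_{F_\nu}$.

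For almost every $x$ with $f(x)>0$ there is a last $\nu$ with $\varphi_\nu(x)>0$. On the set where this index equals $\nu\ge1$ we have $f\le t_{m_\nu}$. The integral of $f$ over that set is at most $\pi_\nu+12\nu m_\nu^{-2}t_{m_{\nu-1}}\le2\pi_\nu$. Hence

$$\int f\Phi(f)\le\Phi(1)+2\sum_\nu2^{-\nu}<\infty .$$

On the other hand, $\sup_nEf_n\ge2^\nu/(C\nu)$ on the covered part of $I_\nu$. By the Borel–Cantelli lemma, $\sup_nEf_n=\infty$ almost everywhere. Now apply Lemma 1(b). ∎

**COROLLARY.** *Let $d=1$, let $\{h_n\}$ be as in Theorem 2, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. Then $f_n$ is consistent almost everywhere (weakly or strongly), for all bounded kernels and all $f$ with $\int f\Phi(f)<\infty$, if and only if $\liminf_{t\to\infty}\Phi(t)/\log\log t>0$.*

*Remark 2. (Exceptional bandwidths.)* Theorem 2 does not hold for every sequence $(\theta_n)$. As $\theta_n$ varies, $\log h_n$ sweeps an interval of length at least $\alpha/n$. For large $m$ we can therefore choose the $\theta_n$, $b^m<n\le2b^{2m}$, so that (8) holds with $q=b^{3m}$. These ranges of $n$ are disjoint for different stages, and the proof above goes through with $t_m=b^{4m}$. For any nondecreasing $\Phi\ge0$ with $\Phi(t)=o(\log t)$, it gives a sequence $(\theta_n)$ for which the conclusion of Theorem 3 holds. The arithmetic of the bandwidths thus matters, and not only their size.

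*Remark 3. (Open points.)* The kernels of Theorem 3 do not satisfy (3), and we do not claim that (2) is optimal for the kernels of Theorem 1. We also do not know whether Theorem 2 holds with $\theta_n\equiv0$.

## 3. A Note on Deheuvels' Estimate.

The estimate of Deheuvels [4], also treated in [5], is

$$\tilde f_n(x)=\sum_{m\le n}K\bigl((x-X_m)/h_m\bigr)\Big/\sum_{m\le n}h_m^d .$$

**THEOREM 4.** *Under the conditions of Theorem 1 or of Theorem 2, $\tilde f_n(x)\to f(x)$ w.p.1 for almost all $x$.*

*Proof of Theorem 4.* By partial summation the numerator equals

$$\sum_{m<n}m(h_m^d-h_{m+1}^d)f_m(x)+nh_n^df_n(x).$$

The coefficients are nonnegative, and their sum is $\sum_{m\le n}h_m^d$, which tends to infinity. Toeplitz's lemma gives the result. ∎

## APPENDIX

We write $\hat G(\xi)=\int e^{-i\xi\cdot y}G(y)\,dy$. Two classical inequalities are needed. The first is the mean value inequality of Montgomery and Vaughan [12]: if the real numbers $\tau_m$ are at least $\delta$ apart, then

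$$\int_{-T}^T\Bigl|\sum_m z_me^{it\tau_m}\Bigr|^2dt\le C(T+\delta^{-1})\sum_m|z_m|^2. \tag{9}$$

The second is van der Corput's lemma [19, Ch. VIII]: if $\phi$ is real and smooth and $|\phi''|\ge M$ on an interval $I$, then $|\int_Ie^{i\phi}|\le CM^{-1/2}$. Both constants are absolute.

**LEMMA 1.** *Let $n^\alpha h_n$ be bounded away from $0$ and $\infty$.*

*(a) For almost every $x$, $Ef_n(x)\to f(x)$ implies $f_n(x)\to f(x)$ w.p.1.*

*(b) If $K$ is bounded and $\sup_nEf_n(x)=\infty$, then a subsequence of $f_n(x)$ tends to infinity w.p.1. The same holds for $g_n$.*

*Proof.* (a) Let $Y_n=K_{h_n}(x-X_n)$ and $Y_n'=\min(Y_n,n)$. Then

$$\int\sum_nE(Y_n'/n)^2\,dx=\int\sum_nh_n^d\min\Bigl(1,\frac{K(y)}{nh_n^d}\Bigr)^2dy\le C\int K,$$

as one sees by splitting the sum where $n^{1-\alpha d}=K(y)$. So $\sum E(Y_n'/n)^2<\infty$ for almost all $x$. For such $x$, w.p.1, $Y_n=Y_n'$ eventually, and $n^{-1}\sum_{m\le n}(Y_m'-EY_m')\to0$ by Kolmogorov's criterion.

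Moreover $EY_n\ge EY_n'\ge\sum_{j\le J}K^{(j)}_{h_n}*f(x)$ once $nh_n^d\ge2^J$. If $x$ is a Lebesgue point and $Ef_n(x)\to f(x)$, then (4) gives $n^{-1}\sum_{m\le n}EY_m'\to f(x)$.

(b) Both estimates have finite mean, and variance at most $C$ times the mean. Apply Chebyshev's inequality and the Borel–Cantelli lemma along a subsequence on which the reciprocals of the means are summable. ∎

**LEMMA 2.** *Let $G\in L^2$ vanish outside the unit ball. Let $B$ be real, bounded, and zero outside a cube of side 3. Let $\mu$ be a signed measure on $[1/2,1]$ of total variation at most 2. For $\varepsilon>0$ and $\Xi=1,2,4,\dots$ put*

$$V(T)=\lambda\{t\in[-T,T]:|P_\mu(t)|>\varepsilon\},\qquad I_\Xi=\int_{\Xi\le|\xi|<2\Xi}|\widehat{G_\mu}\,\hat B|^2d\xi .$$

*There are numbers $e_\Xi\ge0$ with $\sum e_\Xi\le C\|G\|_2^2$ for which the following hold, with $C$ depending only on $d$.*

*(a) If $V(T)\le\beta T$ for all $T\ge\Xi$, then $I_\Xi\le Ce_\Xi\bigl(\varepsilon^2\|B\|_1^2+\beta\|B\|_2^2\bigr)$.*

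*(b) Let $0<\tau\le1$. If $\int_S|B|\le\Lambda w$ for every slab $S$ of width $w\ge\tau$, then*

$$I_\Xi\le Ce_\Xi\,\Lambda\|B\|_1\bigl(\varepsilon^2+\Xi^{-2}+\tau+V(\Xi^2)\,\Xi^{-1/2}\bigr).$$

*Proof.* Fix a smooth function $\chi$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For a unit vector $\omega$ put

$$g(v)=\chi(v)(\Xi e^v)^{d/2}\hat G(\Xi e^v\omega),\qquad \mathcal E(\omega)=\int(1+t^2/\Xi^2)|\hat g(t)|^2dt .$$

Let $e_\Xi=\int\mathcal E(\omega)\,d\omega$; for $d=1$ this is a sum over $\omega=\pm1$. By Plancherel's theorem and polar coordinates,

$$e_\Xi\le C\int_{e^{-2}\Xi\le|\xi|\le e^2\Xi}\bigl(|\hat G|^2+|\nabla\hat G|^2\bigr)d\xi .$$

Since $G$ is supported in the unit ball, $\sum e_\Xi\le C\|G\|_2^2$.

For $0\le v\le\log2$,

$$F(v):=(\Xi e^v)^{d/2}\widehat{G_\mu}(\Xi e^v\omega)=\int a^{-d/2}g(v+\log a)\,\mu(da)=\frac1{2\pi}\int\hat g(t)P_\mu(t)e^{itv}dt .$$

With $W(v)=|\hat B(\Xi e^v\omega)|^2\le\|B\|_1^2$, we have

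$$I_\Xi=\int d\omega\int_0^{\log2}|F|^2W\,dv .$$

Let $F_A$ be the part of the integral for $F$ that comes from $t\in A$, and let $\mathcal T=\{|P_\mu|>\varepsilon\}$. By Plancherel's theorem, $F_{\mathcal T^c}$ contributes at most $C\varepsilon^2\mathcal E\|B\|_1^2$ to the integral over $v$. It remains to treat $F_{\mathcal T}$. Note that $|P_\mu|\le C$.

(a) By the Cauchy–Schwarz inequality and a dyadic decomposition in $t$,

$$|F_{\mathcal T}|^2\le C\mathcal E\int_{\mathcal T}(1+t^2/\Xi^2)^{-1}dt\le C\mathcal E\beta\,\Xi .$$

The function $\rho\mapsto\hat B(\rho\omega)$ is the Fourier transform of the marginal of $B$ in the direction $\omega$. This marginal has $L^2$ norm at most $C\|B\|_2$. Hence $\int_0^{\log2}W\,dv\le C\Xi^{-1}\|B\|_2^2$, and (a) follows.

(b) Here $\|B\|_1\le C\Lambda$. By Plancherel's theorem, the part of $\mathcal T$ where $|t|>\Xi^2$ contributes at most $C\Xi^{-2}\mathcal E\|B\|_1^2$. Let $A=\mathcal T\cap[-\Xi^2,\Xi^2]$, and write $u=(z-z')\cdot\omega$. Then

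$$\int_0^{\log2}|F_A|^2W\,dv=\iint B(z)B(z')\left[\int_0^{\log2}|F_A(v)|^2e^{-i\Xi ue^v}dv\right]dz\,dz' .$$

The bracket is at most $C\mathcal E$ in modulus. For a second bound, expand $|F_A|^2$ as an integral over $t,t'\in A$. The phase $(t-t')v-\Xi ue^v$ has second derivative of modulus at least $\Xi|u|$. By van der Corput's lemma, the modulus of the bracket is at most

$$C\Bigl(\int_A|\hat g|\Bigr)^2(\Xi|u|)^{-1/2}\le C\mathcal E\,V(\Xi^2)\,(\Xi|u|)^{-1/2}.$$

For fixed $z$, the slab condition and a dyadic decomposition in $u$ give

$$\int_{|u|\le\tau}|B(z')|\,dz'\le2\Lambda\tau,\qquad\int_{|u|>\tau}|B(z')|\,|u|^{-1/2}dz'\le C\Lambda .$$

Using the first bound on the bracket for $|u|\le\tau$ and the second for $|u|>\tau$, we obtain (b). ∎

**LEMMA 3.** *Let $h_n=cn^{-\alpha}$, $l\ge2$ and $k\ge1$, and let $P=P_{\mu_{k,l}}$.*

*(a) At most $CN\min\{1,(\log l)^2/k^2\}$ members of $D_k$ are not $l$-good.*

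*(b) $\int_{-T}^T|P|^2\le C(1+T/N)$. If $k\ge k_0$ and $q\in\{1,\dots,l\}$, then*

$$\int_{-T}^T|P|^{2q}\le C\bigl(1+T(2N)^{-q}\bigr)N^{3q/100}.$$

*Proof.* (a) Let $u(n)$ be the largest divisor of $n$ composed of primes $p\le y:=l^{100}$. Then $\log u(n)$ is the sum of $\log p$ over the prime powers $p^a\mid n$ with $p\le y$. Mertens' bound $\sum_{p\le y}(\log p)/p\le C\log y$ [13, Ch. 2] gives

$$\frac1{2N}\sum_{n\le2N}\log^2u(n)\le\Bigl(\sum_{p\le y}\frac{\log p}{p-1}\Bigr)^2+\sum_{p\le y}\log^2p\sum_{a,b\ge1}p^{-\max(a,b)}\le C\log^2l .$$

Part (a) follows from Markov's inequality.

(b) Write $P(t)^q=\sum_mz_m(m/N^q)^{-i\alpha t}$, where $m$ runs over the positive integers up to $(2N)^q$. Then

$$\sum z_m\le2^{dq/2},\qquad 0\le z_m\le(2^{d/2}/N)^q\,r(m),$$

where $r(m)$ counts the representations $m=n_1\cdots n_q$ by $l$-good members of $D_k$.

A representation is determined by $u(n_1),\dots,u(n_q)$ and by an assignment of the prime factors of $m$ exceeding $y$ to the $q$ places. There are at most $q\log(2N)/\log y$ such factors, counted with multiplicity. Since $q\le l$, it follows that $r(m)\le N^{q/100}(2N)^{q/100}$. For $k\ge k_0$, therefore,

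$$(2N)^q\sum z_m^2\le(2^{d+2}N^{1/50})^q\le N^{3q/100}.$$

The numbers $\alpha\log m$ are at least $\alpha(2N)^{-q}$ apart, so (9) gives the second inequality. For the first, take $q=1$ and use $r(m)\le1$. ∎

**LEMMA 4.** *Let $h_n=cn^{-\alpha}$, $k\ge k_0$, $1\le s\le k$, $l\ge2$ and $\Lambda\ge1$. Let $R$ be an integer power of 2, and let $G\in L^2$ vanish outside the ball of radius $R$ about 0. Let $B=\sum b_Q$ be real and integrable, where the $Q$ are disjoint dyadic cubes of side at most $2^{-s}R$. Suppose that $b_Q$ vanishes off $Q$, $\int b_Q=0$, $\|b_Q\|_1\le\Lambda\lambda(Q)$ and $|b_Q|\le2^l$. Then*

$$\|G_{\mu_{k,l}}*B\|_2^2\le C\,2^{-s/50}\,R^d\|G\|_2^2\,\Lambda\|B\|_1 .$$

*Proof.* By scaling we may take $R=1$. The convolutions of $G_{\mu_{k,l}}$ with the restrictions of $B$ to the unit dyadic cubes have supports of bounded overlap. We may therefore assume that $B$ is supported in one such cube. Then $\|B\|_1\le\Lambda$.

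The cubes $Q$ that meet a slab of width $w\ge2^{-s}$ lie in a slab of width $Cw$. So the slab condition of Lemma 2(b) holds with $\tau=2^{-s}$ and with $C\Lambda$ in place of $\Lambda$. Take $\varepsilon=2^{-s/100}\ge N^{-1/100}$. By Lemma 3(b) and Markov's inequality,

$$V(T)\le C\bigl(1+T(2N)^{-q}\bigr)N^{q/20}\qquad(1\le q\le l). \tag{10}$$

We use Plancherel's theorem and distinguish three ranges of frequencies.

*Low frequencies.* Since $\int b_Q=0$, we have $|\hat B(\xi)|\le C2^{-s/2}\|B\|_1$ for $|\xi|\le2^{1+s/2}$. Also $\|G_{\mu_{k,l}}\|_2\le C\|G\|_2$. This region contributes at most $C2^{-s}\|G\|_2^2\Lambda\|B\|_1$. It remains to consider the bands with $\Xi\ge2^{s/2}$.

*Middle frequencies: $2^s\le\Xi^2\le(2N)^l$.* If $\Xi^2\le2N$, the first inequality of Lemma 3(b) gives $V(\Xi^2)\le C\varepsilon^{-2}\le C\Xi^{1/5}$. Otherwise choose $q\in\{2,\dots,l\}$ with $(2N)^{q-1}<\Xi^2\le(2N)^q$. Then $N^q\le\Xi^4$, and (10) again gives $V(\Xi^2)\le C\Xi^{1/5}$. By Lemma 2(b),

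$$I_\Xi\le Ce_\Xi\,2^{-s/50}\Lambda\|B\|_1 . \tag{11}$$

*High frequencies: $\Xi^2>(2N)^l$.* For $T\ge\Xi$, (10) with $q=l$ gives $V(T)\le CTN^{-2l/5}$. Since $N^{1/5}\ge2$ and $s\le k$,

$$N^{-2l/5}\|B\|_2^2\le N^{-2l/5}2^l\|B\|_1\le2^{-s/5}\|B\|_1 .$$

So Lemma 2(a) yields (11) in this range too. Summing over $\Xi$ completes the proof. ∎

**LEMMA 5.** *Use the notation of the proof of Theorem 2. For almost every $(\theta_n)$, all sufficiently large $k$ satisfy*

$$\lambda\{t\in[-T,T]:|P_{\nu_k}(t)|>2N^{\gamma-1/2}\}\le CTN^{-\gamma l_k}\quad\text{for all }T>0 .$$

*Proof.* Regard the $\theta_n$ as independent uniform variables, so that $E\mu_k=\bar\mu$. Put $l=l_k$ and $T_0=\exp(N^\gamma)$.

For fixed $t$, $P_{\nu_k}(t)$ is an average of $N$ independent, centered, uniformly bounded variables. By Hoeffding's inequality [8], its modulus exceeds $N^{\gamma-1/2}$ with probability at most $4\exp(-N^{2\gamma}/C)$. Apply this on a grid of mesh $1/N$ in $[-T_0,T_0]$, and note that $|P_{\nu_k}'|\le C$. By the Borel–Cantelli lemma, almost surely the set in the lemma misses $[-T_0,T_0]$ for all large $k$.

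We may thus assume that $T>T_0$. Since $P_{\bar\mu}(t)=\int_1^2u^{\alpha d/2-i\alpha t}du=O(1/|t|)$, we have $|P_{\mu_k}|>N^{\gamma-1/2}$ on the set in question.

Each $\log a_n$ has a density bounded by $2N/\alpha$. Two sums $\log a_{n_1}+\dots+\log a_{n_l}$ that come from different multisets of indices differ by a nontrivial integer combination of independent variables. They are therefore within $1/T_0$ of each other with probability at most $4N/(\alpha T_0)$. There are at most $N^{2l}$ pairs, and $\sum_kN^{2l+1}/T_0<\infty$. So, almost surely, all these sums are at least $1/T_0$ apart for large $k$.

The coefficients of $P_{\mu_k}^l$ are nonnegative, are at most $l!\,(2^{d/2}/N)^l$, and add up to at most $2^{dl/2}$. By (9),

$$\int_{-T}^T|P_{\mu_k}|^{2l}\le CT(2^dl/N)^l .$$

By Markov's inequality, the measure to be estimated is at most $CT(2^dlN^{-2\gamma})^l$. For large $k$ this is at most $CTN^{-\gamma l}$. ∎
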